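# Mini-batch algorithms with Barzilai–Borwein update step: a correction and a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mS2GD-BB method of Yang, Wang, Zang and Li runs mini-batch semi-stochastic gradient descent (mS2GD) with Barzilai–Borwein (BB) step sizes. Its main theorem asserts an explicit linear rate for nonsmooth strongly convex problems. We show that this theorem is false as stated. The rate fails on a quadratic, and on a nonsmooth problem an admissible choice of subgradients prevents linear convergence altogether. We then give a short proof of a corrected theorem. Under the original hypotheses, including the step size bound used in the original proof, the claimed rate holds once the initial step is chosen in an explicit interval and the BB steps are bounded below by its left endpoint. The proof is a single telescoping inequality, and it also improves the published mS2GD rate for constant steps. If the objective has a Lipschitz gradient and the initial step is not too large, the same inequality gives linear convergence of the unmodified method, at a different rate.

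**Keywords:** Stochastic optimization; Mini-batches; Barzilai–Borwein method; Variance reduction; Proximal methods

## 1. Introduction

Many learning problems ask for the minimum of an average of smooth losses plus a regularizer. Variance reduction solves such problems at a linear rate when the objective is strongly convex. The stochastic variance reduced gradient (SVRG) method [2] treats the smooth case, Prox-SVRG [3] allows a nonsmooth regularizer, and mS2GD [4] adds mini-batches. All three need a step size from the user.

Several works obtain the step size from the BB formula [5]. Tan et al. [6] proved linear convergence of SVRG-BB on smooth problems, for an epoch length at least quadratic in the condition number. Li et al. [7] rescaled the BB step and adapted the epoch length to it. Yu et al. [8] used a diagonal BB metric built from the smooth part of the objective. Yang et al. [1] proposed mS2GD-BB, which forms the BB quotient from subgradients of the whole objective, and stated a linear rate for it in their Theorem 1.

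That theorem cannot be proved at its stated strength, because it is false. Its proof replaces the step size by an upper bound in a term that requires a lower bound. Section 4 gives two counterexamples. We prove instead the following results, for smooth convex losses and a strongly convex objective.

- With a floor on the BB step, a suitable initial step, and the step size bound in footnote 4 of [1], the claimed inequality holds with exactly the claimed rate. The regularizer may be nonsmooth and the subgradients arbitrary (Theorem 1).
- Without the floor, and with an initial step that is not too large, the method converges linearly at a different rate when the objective has a Lipschitz gradient (Theorem 2).

The proof is also simpler than the earlier analyses of proximal SVRG with which we are familiar. Those analyses meet an inner product between the gradient error and the *next* iterate, which depends on that error. In [1,3,4] it is controlled with a gradient mapping lemma, an auxiliary full-gradient iterate and nonexpansiveness of the proximal map. The shortest treatments we know, by Allen-Zhu and Yuan [9] and by Fareed and Lodhi [10], split the product and apply Young's inequality. This gives the rate of [3] for steps up to $1/(2L)$, where $L$ is the smoothness constant of the losses. In each case a multiple of the objective gap must then be absorbed when the steps are summed.

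Our argument needs none of these operations. We move a linear function from the losses to the regularizer, after which the proximal map can be removed before any expectation is taken. The troublesome inner product never appears, and the resulting inequality telescopes as it stands. For mini-batches of size at least two it covers all steps up to $1/L$.

Several ingredients are borrowed. Subtracting tangent planes from the losses comes from the variance bounds of [2,3]; we apply it to the entire iteration. Cancelling a second moment against the squared-gradient term of the smooth convexity inequality is used in the analysis of SAGA [11]. Our potential is the Bregman distance familiar from viewing proximal gradient descent as a proximal point method. Safeguards on BB steps are standard [12]. For Theorem 2, the view of an epoch as one long step appears in [13], comparison with a proximal point in [14], and comparison along the segment to the minimizer in [15]. Convergence for arbitrary epoch lengths is known for variants of SVRG [16].

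Section 2 describes the method. Section 3 states the results and the resulting complexity, Section 4 contains the counterexamples, and Section 5 concludes. The convergence proofs are in Appendix A.

## 2. Algorithm

### 2.1. Problem statement

We consider

$$\min_{w\in\mathbb R^d} P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where $n\ge2$ and $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Norms are Euclidean, and

$$\operatorname{prox}_{\eta R}(z)=\arg\min_w\Big\{\tfrac12\|w-z\|^2+\eta R(w)\Big\}.$$

### 2.2. mS2GD

An epoch of mS2GD starts at a reference point $w_0=\widetilde w$ and repeats the update

$$w_{t+1}=\operatorname{prox}_{\eta R}(w_t-\eta G_t),\qquad G_t=\frac1b\sum_{i\in I_t}\big(\nabla f_i(w_t)-\nabla f_i(\widetilde w)\big)+\nabla F(\widetilde w).\tag{2}$$

The sets $I_t$ are independent, uniformly random subsets of $\{1,\dots,n\}$ of size $b$. The number of updates is uniform on $\{1,\dots,m\}$ and independent of these sets.

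### 2.3. Barzilai–Borwein update step

Given consecutive reference points and subgradients $g'_s\in\partial P(\widetilde w_s)$, the step size proposed in [1] is

$$\eta_s^{\rm BB}=\frac bm\cdot\frac{\|\widetilde w_s-\widetilde w_{s-1}\|^2}{(\widetilde w_s-\widetilde w_{s-1})^T(g'_s-g'_{s-1})}.\tag{3}$$

If $P$ is $\mu$-strongly convex, the denominator is at least $\mu\|\widetilde w_s-\widetilde w_{s-1}\|^2$. Hence

$$0<\eta_s^{\rm BB}\le h,\qquad h:=\frac{b}{m\mu}.\tag{4}$$

When the two reference points coincide, (3) is undefined and we set $\eta_s^{\rm BB}=h$.

### 2.4. mS2GD with BB step size

Algorithm 1 adds one parameter to the method of [1], a floor $\eta_{\min}$ on the step size. The choice $\eta_{\min}=0$ is the original mS2GD-BB.

> **Algorithm 1.** mS2GD-BB with a floor.
>
> **Input:** $m\ge1$; $b\in\{1,\dots,n\}$; $\widetilde w_0$ with $\partial P(\widetilde w_0)\neq\emptyset$; $\eta_0>0$; $\eta_{\min}\ge0$.
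>
> For $s=0,1,2,\dots$:
>
> 1. Compute $\nabla F(\widetilde w_s)$ and choose $g'_s\in\partial P(\widetilde w_s)$.
> 2. If $s\ge1$, set $\eta_s=\max\{\eta_{\min},\eta_s^{\rm BB}\}$.
> 3. Draw $t_s$ uniformly from $\{1,\dots,m\}$.
> 4. Perform $t_s$ updates (2) with $w_0=\widetilde w=\widetilde w_s$ and $\eta=\eta_s$.
> 5. Set $\widetilde w_{s+1}=w_{t_s}$.

## 3. Analysis

### 3.1. Assumptions

We use the two assumptions of [1].

**Assumption 1.** Each $f_i$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $P$ is $\mu$-strongly convex for some $\mu>0$.

Let $w_*$ be the minimizer and put $\Delta_s=P(\widetilde w_s)-P(w_*)$. We write $\mathbb E_s$ for expectation conditional on everything up to and including the choice of $\eta_s$. Set

$$\alpha=\frac{n-b}{b(n-1)}\le\frac1b,\qquad \beta=\max\{1,2\alpha\},\qquad \theta=4L\alpha h.$$

Note that $\beta=1$ for $b\ge2$. In this notation the rate in [1, Eq. (14)] is

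$$\rho=\frac1{b(1-\theta)}+\frac{\theta(m+1)}{m(1-\theta)},$$

and the conditions on the parameters are

$$\theta<1,\qquad \rho<1,\qquad Lh\le1.\tag{5}$$

The first two are in the statement of [1, Theorem 1]. The third is imposed in its proof (footnote 4 of [1]) by taking $m$ large. Some such condition is necessary: for $b=n$ we have $\rho=1/n$ for every $m$, whereas steps above $2/L$ can diverge on a quadratic.

### 3.2. Main result

The assertion of [1, Theorem 1] is that Algorithm 1 with $\eta_{\min}=0$ satisfies

$$\mathbb E\,\Delta_s\le\rho^s\Delta_0\qquad\text{for all }s\ge0.\tag{6}$$

In [1, Appendix A2], $\eta_s$ is replaced by $h$ in the term $-2\eta_s[\mathbb EP(w_{t+1})-P(w_*)]$. This term is nonpositive, so (4) does not justify the replacement. The following theorem supplies the missing lower bound.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Any epoch with $0<\eta_s\le1/(\beta L)$ satisfies*

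$$\mathbb E_s\Delta_{s+1}\le\Big(\frac1{m\mu\eta_s}+2L\alpha\eta_s\Big)\Delta_s.\tag{7}$$

*(b) Suppose that (5) holds, and set*

$$\eta_{\min}=\frac1{m\mu(\rho-\theta/2)}.$$

*Then $0<\eta_{\min}\le h$. For every $\eta_0\in[\eta_{\min},h]$ and every choice of subgradients, Algorithm 1 satisfies (6).*

**Proof.** See Appendix A2. □

Part (a) contains the constant-step theorem of Konečný et al. [4, Theorem 1]. Their hypotheses $L\eta\le1$ and $4L\alpha\eta<1$ imply $\beta L\eta\le1$, and their rate

$$\frac1{m\mu\eta(1-4L\alpha\eta)}+\frac{4L\alpha\eta(m+1)}{m(1-4L\alpha\eta)}$$

is at least the factor in (7). At $\eta=h$ their rate equals $\rho$, while (7) gives $1/b+\theta/2$.

The floor in part (b) requires knowledge of $L$ and $\mu$. The next result remains useful for arbitrarily small steps, and so applies to the unmodified method.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Any epoch with $0<\eta_s\le1/(\beta L)$ satisfies*

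$$\mathbb E_s\Delta_{s+1}\le\Big(1-(1-2L\alpha\eta_s)\frac{m\mu\eta_s}{1+m\mu\eta_s}\Big)\Delta_s.\tag{8}$$

*(b) Suppose that (5) holds and that $P$ has an $L_P$-Lipschitz gradient on $\mathbb R^d$. Then Algorithm 1 with $\eta_{\min}=0$ and $0<\eta_0\le h$ satisfies*

$$\mathbb E\,\Delta_s\le q^{s-1}\Delta_0\quad(s\ge1),\qquad q=1-\Big(1-\frac\theta2\Big)\frac{b}{b+L_P/\mu}<1.$$

**Proof.** See Appendix A3. □

There is also a repair without a floor for nonsmooth $R$, provided $F$ itself is $\mu$-strongly convex. If $g'_s$ is replaced by $\nabla F(\widetilde w_s)$ in (3), the steps lie in $[b/(mL),h]$. The proof of part (b) then applies with $L$ in place of $L_P$.

### 3.3. Complexity analysis

Let $\kappa=L/\mu$ and $m=\lceil\max\{b,8\}\kappa\rceil$. Then $Lh\le1$ and $2L\alpha h\le1/4$, so $h\le 1/(\beta L)$. Take $\eta_{\min}=h/2$ and $\eta_0\in[h/2,h]$. Every step satisfies $m\mu\eta_s\ge1/2$, and the factor in (8) is at most $3/4$.

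An epoch evaluates at most $n+2bm$ component gradients. Thus $\mathbb E\Delta_s\le\epsilon\Delta_0$ is reached after

$$O\big((n+b^2\kappa)\log(1/\epsilon)\big)$$

evaluations. For fixed $b$, the method with a floor therefore has the complexity that [1] claims for the method without one.

## 4. Counterexamples

Both examples run the original method, with $\eta_{\min}=0$. They satisfy Assumptions 1 and 2 with $\mu=1$, and $w_*=0$. The components $f_i$ are identical, so $G_t=\nabla F(w_t)$. Since $b\ge2$, condition (5) holds for all large $m$, and $\rho\to1/b$ as $m\to\infty$.

Reference [1] places no lower bound on $\eta_0$, so (6) already fails at $s=1$ when $\eta_0$ is tiny. The examples show that the problem remains when $\eta_0=h$.

### 4.1. Failure of linear convergence

Let $\phi(y)=|y|^{3/2}$ and

$$f_i(x,y)=x^2+\tfrac12y^2,\qquad R(x,y)=\max\{\phi(y)-x,\,0\},\qquad \widetilde w_0=\big(\tfrac8{27},\tfrac49\big).$$

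The subgradients of $R$ are the vectors $\lambda(-1,\phi'(y))$, where $\lambda=0$ if $x>\phi(y)$, $\lambda=1$ if $x<\phi(y)$, and $\lambda\in[0,1]$ if $x=\phi(y)$. At a tie, let the algorithm form $g'_s$ from the first branch of the maximum, that is, with $\lambda=1$.

**Proposition 1.** *Let $2\le b\le n$, $m>2b$ and $0<\eta_0\le h$. In this example $\sum_s(\mathbb E\Delta_s)^{1/4}=\infty$. In particular, no bound $\mathbb E\Delta_s\le Cr^s$ with $r<1$ holds.*

**Proof.** All steps are at most $h<1/2$. We first show that the iterates stay on the arc $\Gamma=\{(\phi(y),y):0<y\le4/9\}$, which contains $\widetilde w_0$. An update from $(x,y)\in\Gamma$ satisfies

$$x^+=(1-2\eta)x+\eta\lambda,\qquad y^++\eta\lambda\phi'(y^+)=(1-\eta)y,$$

with $\lambda$ as above at the point $(x^+,y^+)$. The second equation gives $0<y^+<y$.

- If $x^+>\phi(y^+)$, then $\lambda=0$ and $x^+=(1-2\eta)x\le(1-\eta)^{3/2}x=\phi(y^+)$, a contradiction.
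- If $x^+<\phi(y^+)$, then $\lambda=1$ and $x^+=x+\eta(1-2x)>x>\phi(y^+)$, again a contradiction.

Hence $(x^+,y^+)\in\Gamma$. Writing $\widetilde w_s=(x_s,y_s)$, we also obtain

$$x_{s+1}\ge(1-2\eta_s)^m x_s.\tag{9}$$

Put $\delta=y_{s-1}-y_s>0$. Since $0<\phi'\le1$ on $(0,4/9]$, the squared norm in (3) is at most $2\delta^2$. The contribution of $F$ to the denominator is nonnegative, so the denominator is at least

$$\big(\phi'(y_{s-1})-\phi'(y_s)\big)\delta\ge\tfrac34y_{s-1}^{-1/2}\delta^2.$$

Therefore $\eta_s\le\frac83h\sqrt{y_{s-1}}$ for $s\ge1$.

Suppose that $\sum_s\sqrt{y_s}<\infty$ on some sample path. Then $\sum_s\eta_s<\infty$, so (9) keeps $x_s$ bounded away from zero. The same is then true of $y_s=x_s^{2/3}$, a contradiction. Thus $\sum_s\sqrt{y_s}=\infty$ on every path. Since $\Delta_s\ge y_s^2/2$, Jensen's inequality gives

$$\sum_s(\mathbb E\Delta_s)^{1/4}\ge\mathbb E\sum_s\Delta_s^{1/4}=\infty.\qquad\square$$

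### 4.2. Failure of the rate on a quadratic

The first example uses the freedom to choose a subgradient. The second shows that (6) also fails when there is no such freedom. Let

$$K=16b,\qquad f_i(x,y)=\tfrac12(Kx^2+y^2),\qquad R=0,\qquad \widetilde w_0=(K^{-1/2},1),$$

so that $\Delta_0=1$.

**Proposition 2.** *Let $2\le b\le n$, $m\ge bK$ and $\eta_0=h$. In this example $\mathbb E\Delta_2\ge b^{-3/2}/64$. Consequently, for $b>4096$, (6) fails at $s=2$ for all sufficiently large $m$.*

**Proof.** Here $h=b/m\le1/K$. Let $\tau=1/(4\sqrt b)$ and consider the event $1/K\le t_0h\le\tau$. Its probability is at least

$$\frac{\tau-1/K-h}{b}\ge\frac{\tau}{2b}=\frac{b^{-3/2}}8.$$

On this event the displacement $(\delta_x,\delta_y)=\widetilde w_0-\widetilde w_1$ satisfies

$$\delta_x=\big(1-(1-Kh)^{t_0}\big)K^{-1/2}\ge\tfrac12K^{-1/2},\qquad 0<\delta_y=1-(1-h)^{t_0}\le\tau.$$

It follows that

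$$m\eta_1=b\,\frac{\delta_x^2+\delta_y^2}{K\delta_x^2+\delta_y^2}\le b\Big(\frac1K+4\tau^2\Big)=\frac5{16}.$$

The second coordinate of $\widetilde w_2$ is then at least $(1-\tau)(1-m\eta_1)\ge\frac34\cdot\frac{11}{16}>\frac12$, so $\Delta_2\ge1/8$ on the event. This proves the lower bound. Finally, $\rho^2\to b^{-2}$ as $m\to\infty$, and $b^{-2}<b^{-3/2}/64$ for $b>4096$. □

## 5. Conclusion

The convergence theorem for mS2GD-BB in [1] does not hold as stated, because the BB step can be too small. Under Assumptions 1 and 2 and condition (5), an explicit floor and a suitable initial step restore the claimed rate. If the objective has a Lipschitz gradient and $\eta_0\le h$, the original method converges linearly at the rate of Theorem 2. Both results follow from one inequality for an epoch. We have not determined whether some particular rule for choosing subgradients makes the original method linearly convergent on all nonsmooth problems.

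## Appendix A

### A1. Technical results

The first lemma collects two standard facts, [17, Theorem 2.1.5] and the sampling identity used in [4]. We include their proofs.

**Lemma 1.** *(i) If $f$ is convex with an $L$-Lipschitz gradient, then for all $x,y$,*

$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.$$

*(ii) Let $a_1,\dots,a_n$ be vectors with mean $\bar a$ and variance $V(a_i)=\frac1n\sum_i\|a_i-\bar a\|^2$. For a uniformly random subset $I$ of size $b$,*

$$\mathbb E\Big\|\frac1b\sum_{i\in I}a_i-\bar a\Big\|^2=\alpha V(a_i).$$

**Proof.** (i) The function $g(w)=f(w)-\nabla f(x)^Tw$ is minimized at $x$. By smoothness, $g(x)\le g(y-\nabla g(y)/L)\le g(y)-\|\nabla g(y)\|^2/(2L)$.

(ii) We may assume $\bar a=0$, so that $\sum_{i\ne j}a_i^Ta_j=-\sum_i\|a_i\|^2$. Then

$$\mathbb E\Big\|\sum_{i\in I}a_i\Big\|^2=\Big(\frac bn-\frac{b(b-1)}{n(n-1)}\Big)\sum_i\|a_i\|^2=b^2\alpha V(a_i).\qquad\square$$

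**Lemma 2 (One epoch).** *Let Assumption 1 hold. Consider an epoch that starts at $\widetilde w$, uses a step $0<\eta\le1/(\beta L)$, and returns $\widetilde w^+$. For every fixed $u\in\operatorname{dom}R$,*

$$\mathbb EP(\widetilde w^+)\le P(u)+\frac{\|\widetilde w-u\|^2}{2m\eta}+2L\alpha\eta\,D(u),\tag{A.1}$$

*where $D(u)=F(\widetilde w)-F(u)-\nabla F(u)^T(\widetilde w-u)$.*

**Proof.** Subtract from each $f_i$ its tangent plane at $u$, and add the average of these planes to $R$. This leaves $P$ and $D(u)$ unchanged. It also leaves the iterates unchanged, because $w_{t+1}$ minimizes $G_t^Tw+R(w)+\|w-w_t\|^2/(2\eta)$, and $G_t$ loses the slope $\nabla F(u)$ that $R$ gains. After a translation and a shift of $R$ by a constant, we may therefore assume

$$u=0,\qquad f_i(0)=R(0)=0,\qquad \nabla f_i(0)=0,\qquad D(u)=F(\widetilde w).$$

Put $Q(w)=\frac1n\sum_i\|\nabla f_i(w)\|^2$. Applying Lemma 1(i) to the points $0$ and $w$ in both orders gives

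$$\frac{Q(w)}{2L}\le F(w)\le\nabla F(w)^Tw-\frac{Q(w)}{2L}.\tag{A.2}$$

Define $\Phi(w)=\|w\|^2-2\eta F(w)$. Since $0\le F(w)\le\frac L2\|w\|^2$ and $L\eta\le1$, we have $0\le\Phi(w)\le\|w\|^2$.

Let $z=w_t-\eta G_t$. Since $z-w_{t+1}\in\eta\,\partial R(w_{t+1})$ and $R(0)=0$,

$$2\eta R(w_{t+1})\le2(z-w_{t+1})^Tw_{t+1}\le\|z\|^2-\|w_{t+1}\|^2.$$

Equivalently,

$$\Phi(w_{t+1})+2\eta P(w_{t+1})\le\|w_t-\eta G_t\|^2.\tag{A.3}$$

Now condition on $w_t$. We have $\mathbb EG_t=\nabla F(w_t)$. Lemma 1(ii), the bound $V(a_i-c_i)\le2V(a_i)+2V(c_i)$, and the identity $Q=\|\nabla F\|^2+V(\nabla f_i)$ give

$$\begin{aligned}\mathbb E\|G_t\|^2&\le\|\nabla F(w_t)\|^2+2\alpha V\big(\nabla f_i(w_t)\big)+2\alpha V\big(\nabla f_i(\widetilde w)\big)\\&\le\beta Q(w_t)+2\alpha Q(\widetilde w).\end{aligned}$$

Expand the square in (A.3), and use (A.2) and $\beta L\eta\le1$:

$$\begin{aligned}\mathbb E\big[\Phi(w_{t+1})+2\eta P(w_{t+1})\big]&\le\Phi(w_t)-\frac\eta LQ(w_t)+\beta\eta^2Q(w_t)+2\alpha\eta^2Q(\widetilde w)\\&\le\Phi(w_t)+4L\alpha\eta^2F(\widetilde w).\end{aligned}$$

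Take full expectations and sum over $t=0,\dots,m-1$. The terms in $\Phi$ telescope, with $\Phi(w_m)\ge0$ and $\Phi(w_0)\le\|\widetilde w\|^2$. Since $\mathbb EP(\widetilde w^+)=\frac1m\sum_{t=1}^m\mathbb EP(w_t)$, division by $2m\eta$ gives (A.1). □

### A2. Proof of Theorem 1

(a) Apply Lemma 2 to epoch $s$ with $u=w_*$. Since $-\nabla F(w_*)\in\partial R(w_*)$, we have $D(w_*)\le\Delta_s$. Strong convexity gives $\|\widetilde w_s-w_*\|^2\le2\Delta_s/\mu$. Substituting both bounds in (A.1) gives (7).

(b) Since $\rho\ge1/b+\theta$, we have $0<\eta_{\min}\le h$. By (4), every step lies in $[\eta_{\min},h]$. Moreover $\beta Lh=\max\{Lh,\theta/2\}\le1$, so part (a) applies to every epoch. Its factor is at most

$$\frac1{m\mu\eta_{\min}}+2L\alpha h=\Big(\rho-\frac\theta2\Big)+\frac\theta2=\rho.$$

Taking expectations and iterating gives (6). □

### A3. Proof of Theorem 2

(a) Write $\widetilde w=\widetilde w_s$, $T=m\eta_s$ and $\gamma=2L\alpha\eta_s\in[0,1]$. Let

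$$M=\min_w\Big\{P(w)+\frac{\|w-\widetilde w\|^2}{2T}\Big\},$$

and let $u$ attain the minimum. Then $(\widetilde w-u)/T-\nabla F(u)\in\partial R(u)$. The subgradient inequality for $R$ gives

$$D(u)\le P(\widetilde w)-P(u)-\frac{\|\widetilde w-u\|^2}{T}\le P(\widetilde w)-M.$$

Lemma 2 therefore yields

$$\mathbb E_sP(\widetilde w_{s+1})\le(1-\gamma)M+\gamma P(\widetilde w).\tag{A.4}$$

To bound $M$, take $w=(1-\lambda)\widetilde w+\lambda w_*$ with $\lambda=\mu T/(1+\mu T)$. By strong convexity,

$$M-P(w_*)\le(1-\lambda)\Delta_s+\frac\lambda2\Big(\frac\lambda T-\mu(1-\lambda)\Big)\|\widetilde w-w_*\|^2=(1-\lambda)\Delta_s.$$

With (A.4), this gives $\mathbb E_s\Delta_{s+1}\le(1-(1-\gamma)\lambda)\Delta_s$, which is (8).

(b) Every step is at most $h\le1/(\beta L)$, so (8) applies with $2L\alpha\eta_s\le\theta/2<1$. In the first epoch it gives $\mathbb E\Delta_1\le\Delta_0$. For $s\ge1$, the denominator in (3) is at most $L_P\|\widetilde w_s-\widetilde w_{s-1}\|^2$, so $m\mu\eta_s\ge b\mu/L_P$. The factor in (8) is then at most $q$, and iteration completes the proof. □
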